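# Neural Autoregressive Flows of Width Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural autoregressive flows (NAF) (Huang et al., 2018) guarantee invertibility by transforming each variable with a network whose weights are all positive. They are universal, but later architectures were motivated by the belief that positivity limits their expressiveness. We determine when it does. One NAF layer whose transformers are deep dense sigmoidal flows (DDSF) with **three units per layer** simulates every efficiently computable autoregressive flow that obeys exponentially loose regularity bounds. It matches the KL objective to within $\epsilon$, at a depth polynomial in the evaluation cost and in $\log(1/\epsilon)$. Three units are also necessary. On a grid of $M$ Gaussians, width three needs $\mathrm{polylog}(M)$ layers, while width two needs nearly $M^{1/4}$ unless its weights have enormous bit length. The same size bound holds for stacked deep sigmoidal flows of any width, and for positive-weight sigmoid, tanh, leaky ReLU and ELU networks of any depth.

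## 1. Introduction

An autoregressive flow is built from a **conditioner**, which reads the preceding variables, and a **transformer**, which applies an increasing function to the current one. Huang et al. (2018) made the transformer a neural network with positive weights and proved that the resulting flows are universal. Their proof places one hidden sigmoid at each quantile of the target, so it uses the network as a lookup table.

This leaves two questions about the design.

(1) **What does positivity cost?** Wehenkel & Louppe (2019) argue that constraints on weights and activations put "a cap on the expressiveness" of the transformer. For networks with many inputs, positivity is known to have an exponential price (Mikulincer & Reichman, 2022).

(2) **Does the choice of monotone network matter?** Huang et al. propose a shallow architecture (DSF) and a deep one (DDSF). Both apply an inverse sigmoid so that the output ranges over all of $\mathbb R$, and the authors suggest that leaky ReLUs would make this device unnecessary. Universality cannot distinguish between these options.

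We answer both questions up to polynomial factors. The inverse sigmoid turns out to be decisive.

### 1.1. Contributions of this work

We show that a DDSF of width three can run an arbitrary Boolean circuit, although each of its units is an increasing function of the input. From this we derive an efficient universality theorem: no regular, efficiently computable transformer is more than polynomially more compact than DDSF (Theorem 1). The simulation preserves the log-Jacobian, so it applies to both maximum likelihood and variational inference. The conditioner outputs one number per variable and does not depend on the target.

We then show that the natural alternatives lack this property. With two units per layer, with the bottleneck of stacked DSF, or with a standard activation, the slope of the transformer oscillates only polynomially often (Propositions 1 and 2). This gives an exponential separation on the grid of Gaussians, the family of targets that Huang et al. used to demonstrate multimodality (Theorem 2).

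## 2. Background

A map $f$ is **autoregressive** if $f_t$ depends only on $x_{1:t}$ and is strictly increasing in $x_t$. Given an input density $p$ and a target density $\pi$, it is trained to minimize

$$
\mathcal L(f)=\mathrm{KL}(f_\#p\,\|\,\pi)=\mathbb E_{x\sim p}\Big[\log p(x)-\sum_{t=1}^m\log\frac{\partial f_t}{\partial x_t}-\log\pi(f(x))\Big]. \tag{1}
$$

In the **MAF direction** (Papamakarios et al., 2017), $p$ is the data density and $\pi$ is a simple prior. In the **IAF direction** (Kingma et al., 2016), $p$ is noise and $\pi$ is a posterior.

Let $\sigma$ be the logistic sigmoid. A **deep sigmoidal flow (DSF)** with $r$ units is the function $\sigma^{-1}\big(\sum_{j\le r}w_j\sigma(a_jx+b_j)\big)$, where $a_j,w_j>0$ and $\sum_jw_j=1$. A **deep dense sigmoidal flow (DDSF)** is a function $\mathbb R\to\mathbb R$ composed of layers

$$
h\mapsto\sigma^{-1}\big(w\,\sigma(z)\big),\qquad z=Ah+b. \tag{2}
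$$

The weight matrix $A$ is positive, and $w$ is a positive square matrix whose rows sum to one. The **width** is the largest number of sigmoids in a layer. With $\sigma_j=\sigma(z_j)$ and $g_i=\sum_jw_{ij}\sigma_j$, the derivative of the $i$-th output with respect to $z_j$ is

$$
J_{ij}=\frac{w_{ij}\,\sigma_j(1-\sigma_j)}{g_i(1-g_i)}. \tag{3}
$$

Concavity of $u(1-u)$ gives $\sum_jJ_{ij}\le1$. Each output lies between the smallest and the largest $z_j$, so a DDSF is a smooth increasing bijection of $\mathbb R$.

**Circuits** consist of two-input NAND gates, and their size counts inputs, gates and outputs. They read and write numbers in fixed-point binary. We write $\Phi$ and $\varphi$ for the standard normal CDF and density. Derivatives of nonsmooth functions are right derivatives. All implied constants and polynomials are absolute, and accuracy parameters lie in $(0,1/2)$.

## 3. Depth in Monotone Transformers

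### 3.1. What the Inverse Sigmoid Computes

When $z_1$ and $z_2$ are very negative, $\sigma^{-1}(\frac12\sigma(z_1)+\frac12\sigma(z_2))$ is a soft maximum. When they are very positive, it is a soft minimum. With a third unit as scratch space, a DDSF can therefore sort two numbers.

Sorting the pair $(y+e,\,y-e)$ gives $(y+|e|,\,y-|e|)$. In this way a signal $e$ can be folded repeatedly while both units remain monotone in $y$. Logarithmically many folds produce a **tap**, by which we mean a function

$$
y\mapsto y+\lambda\,\mathrm{clip}_{[\alpha,\beta]}\big(\mathrm{dist}(y-\omega,\ell\mathbb Z)\big)+c,\qquad|\lambda|\le1,\quad0\le\alpha\le\beta\le\ell/2. \tag{4}
$$

A tap is nondecreasing, but it can read one digit of $y$ and write that digit, or its negation, into a less significant position. This operation replaces negative weights in our construction.

### 3.2. Limits of Alternative Architectures

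A **positive network** is an acyclic network with one input, nonnegative weights, arbitrary biases and an affine output. Skip connections are allowed. A unit of size $r$ applies one of the following to its preactivation:

1. a nondecreasing 1-Lipschitz activation whose derivative is monotone on each of $r$ intervals covering $\mathbb R$;
2. a DSF with $r$ units.

The size of the network is the sum of the sizes of its units. Sigmoid, tanh, softplus, leaky ReLU, ELU and $\Phi$ all have size at most two.

Call $\tau$ **$(K,\delta)$-flat** on an interval $I$ if $I$ splits into at most $K$ intervals, on each of which $\sup\tau'\le1.1\inf\tau'+\delta$. In the next two statements, $I$ has length at most $R$, where $R\ge1$. All weights are at most $W$, where $W\ge2$. Biases are unrestricted.

**Proposition 1.** (Standard activations and stacked DSF oscillate polynomially often) *If $\tau$ is a positive network of size $N$, then $\tau$ and $\Phi\circ\tau$ are $(K,\delta)$-flat on $I$ with $K=O\big(N^4\log(WR/\delta)\big)$.*

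**Proposition 2.** (DDSF of width two oscillates polynomially often) *The same conclusion holds if $\tau$ is a DDSF of width at most two and depth $N$.*

Proposition 1 holds because every preactivation is monotone, so each unit passes through its nonlinearity only once. That reasoning fails for DDSF, where two preactivations can cross many times. At width two we instead view the hidden state as a plane curve. Replacing one coordinate by the soft maximum of both bends this curve in only one direction, so its total turning grows additively with depth. See Appendix D for the proofs.

## 4. NAFs of Width Three are Efficient Universal Approximators

Call a Borel autoregressive map $T:[0,1]^m\to\mathbb R^m$ **$s$-regular**, for an integer $s\ge1$, if the following hold for each $t$:

1. $|T_t|\le2^s$.
2. $T_t(x_{1:t})=T_t(x_{1:t-1},0)+\int_0^{x_t}D_t(x_{1:t-1},u)\,du$ for a Borel function with $2^{-s}\le D_t\le2^s$.
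3. $T_t$ and $D_t$ have variation at most $2^s$ on every segment parallel to a coordinate axis.

The **cost** $S(b)$ of $T$ is the size of a smallest circuit that evaluates it to within $2^{-b}$ at all points of the cube with coordinates in $2^{-b}\mathbb Z$. We assume nothing about how $T$ is parametrized. Our bounds are polynomial in $s$, so exponential condition numbers and exponentially many modes are allowed.

The proof has three steps. (1) Taps evaluate a circuit on the integer part of a number, and use the result to shift or rescale its fractional part. (2) We give each cell of a fine grid its correct slope, then join neighboring blocks of cells in pairs. One circuit serves all pairs at once, so $2^n$ cells take $n$ rounds. (3) We place the conditional transformers for all quantized contexts end to end, forming a single increasing function. See Appendices A–C for the proofs.

**Proposition 3.** (DDSF efficiently interpolates computable increasing functions) *Let $F$ be a strictly increasing function on $\{0,\dots,2^n\}$ computed by a circuit of size $S$, and let $\bar F$ be its piecewise linear interpolant. There is a DDSF $\tau$ of width three and depth $\mathrm{poly}(S,\log(1/\delta))$, with weights and biases in $[-2,2]$, such that*

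$$
\sup_{[0,2^n]}|\tau-\bar F|\le\delta,\qquad\int_0^{2^n}\big|\log\tau'-\log\bar F'\big|\le\delta.
$$

**Theorem 1.** (NAF efficiently simulates any computable autoregressive flow) *Let $T$ be $s$-regular with cost $S(\cdot)$. For every $\epsilon$ there are $n=O(s+\log(m/\epsilon))$ and a single NAF layer*

$$
f_t(x)=\tau_t(x_t+2c_t)-2^{s+3}c_t,\qquad c_t=c_t(x_{1:t-1}),
$$

*with the following properties.*

1. *Each $\tau_t$ is a DDSF of width three and depth $\mathrm{poly}(m,n,S(2n))$, with weights and biases in $[-2,2]$.*
2. *The scalars $c_t$ are computed by a ReLU network with $O(mn^2)$ units that depends only on $m$ and $n$.*
3. *$|\mathcal L(f)-\mathcal L(T)|\le\epsilon$ for every density $p\le2^s$ on $[0,1]^m$ and every positive $C^1$ density $\pi$ on $\mathbb R^m$ with $\|\nabla\log\pi(y)\|_\infty\le2^s(1+\|y\|_\infty)$.*

The only pseudo-parameters, meaning parameters set by the conditioner, are the biases of the first and last layers.

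**Corollary 1.** (NAF efficiently fits densities with computable conditional CDFs) *Suppose that the conditional CDFs of a density $p$ on $[0,1]^m$ form an $s$-regular map of cost $S(\cdot)$. Then a NAF layer of the above form with a standard normal prior has a density $q$ with $\mathrm{KL}(p\|q)\le\epsilon$. Its transformers have width three and depth $\mathrm{poly}(b,S(b))$, for some $b=O(ms+\log(m/\epsilon))$.*

For example, consider any polynomial-time model that predicts the binary digits of its variables one at a time, with probabilities at least $2^{-\mathrm{poly}}$. After uniform dequantization it satisfies the hypothesis, because arithmetic coding computes its conditional CDFs. Taking $m=1$, a single scalar transformer of width three and polynomial depth fits any such distribution on bit strings.

## 5. Related work

Many transformers followed NAF, including **block neural autoregressive flows** (De Cao et al., 2019), **spline flows** (Durkan et al., 2019) and **unconstrained monotonic networks** (Wehenkel & Louppe, 2019). Theorem 1 applies to regular instances of each. For the last, $S(b)$ includes the cost of numerical integration. Teshima et al. (2020), Ishikawa et al. (2023) and Draxler et al. (2024) prove universality for stacked flows, and Koehler et al. (2021) study depth and conditioning. These results do not bound the size of a monotone transformer by the computational cost of its target.

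Monotone networks with minimum and maximum gates go back to Sill (1997). The closest earlier work on efficiency is by Mikulincer & Reichman (2022). They prove an exponential price for positive threshold networks as the dimension grows. They also show that such networks need about $n$ units to interpolate $n$ totally ordered points, because each unit switches only once. Proposition 1 is a smooth, quantitative relative of that observation. Bakaev et al. (2025) show that positive ReLU networks cannot approximate a maximum gate.

Berkowitz (1982) showed that negation gives no superpolynomial advantage for slice functions, and Proposition 3 has a similar flavor. Work on **monotone real circuits** (Hrubeš & Pudlák, 2018) allows arbitrary increasing functions as gates. Our task is to build these functions, with their derivatives, from one fixed kind of layer.

We borrow several techniques. Repeated folding is due to Telgarsky (2016), and Anil et al. (2019) use sorting to compute absolute values. Nolte et al. (2023) make Lipschitz networks monotone by adding a linear term. We also use bit extraction (Bartlett et al., 1998), erasure by reversing a computation (Bennett, 1973), and the interval recursion of arithmetic coding (Witten et al., 1987).

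## 6. The Grid of Gaussians

Huang et al. fit grids with up to ten modes per axis. We let this number grow. Put

$$
p_M=\frac1M\sum_{j=1}^M\mathcal N(j,\,1/400).
$$

An increasing bijection $\tau$ of $\mathbb R$ defines a model $q$. In the MAF direction $q$ has density $(\Phi\circ\tau)'$. In the IAF direction it is the law of $\tau(Z)$ for standard normal $Z$.

**Theorem 2.** (Three units are sufficient and necessary) *In either direction:*

1. *A DDSF of width three and depth $\mathrm{poly}(\log(M/\epsilon))$, with weights and biases in $[-2,2]$, achieves $\mathrm{TV}(p_M,q)\le\epsilon$.*
2. *Let $\tau$ be a positive network of size $N$, or a DDSF of width at most two and depth $N$, with weights at most $W$, where $W\ge2$. If $\mathrm{TV}(p_M,q)\le1/2$, then $N^4\log(WM)=\Omega(M)$.*

See Appendix E for the proof. By Pinsker's inequality, the lower bound also applies when either KL divergence is at most $1/2$.

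Both parts extend to one autoregressive layer fitting the grid $p_M^{\otimes m}$. For the first, use accuracy $\epsilon/m$ in each coordinate. The second holds for every conditioner, since the first marginal is produced by a transformer with constant parameters.

## 7. Conclusion

Positive weights cost only a polynomial factor in an autoregressive flow, provided that the transformer keeps its inverse sigmoid and has three units per layer. Narrowing it to two units, or replacing it with a standard positive network, can cost an exponential factor.

These results concern representation. The construction uses saturated sigmoids and high numerical precision, and we do not claim that gradient descent finds it. The lower bounds do not cover weights with exponentially many digits, or stacks that permute the variables between layers.

## References

Anil, C., Lucas, J., and Grosse, R. Sorting out Lipschitz function approximation. *ICML*, 2019.

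Bakaev, E., Brunck, F., Hertrich, C., Reichman, D., and Yehudayoff, A. On the depth of monotone ReLU neural networks and ICNNs. arXiv:2505.06169, 2025.

Bartlett, P., Maiorov, V., and Meir, R. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 1998.

Bennett, C. H. Logical reversibility of computation. *IBM Journal of Research and Development*, 1973.

Berkowitz, S. On some relationships between monotone and non-monotone circuit complexity. Technical report, University of Toronto, 1982.

De Cao, N., Titov, I., and Aziz, W. Block neural autoregressive flow. arXiv:1904.04676, 2019.

Draxler, F., Wahl, S., Schnörr, C., and Köthe, U. On the universality of volume-preserving and coupling-based normalizing flows. *ICML*, 2024.

Durkan, C., Bekasov, A., Murray, I., and Papamakarios, G. Neural spline flows. *NeurIPS*, 2019.

Hrubeš, P. and Pudlák, P. A note on monotone real circuits. *Information Processing Letters*, 2018.

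Huang, C.-W., Krueger, D., Lacoste, A., and Courville, A. Neural autoregressive flows. *ICML*, 2018.

Ishikawa, I., Teshima, T., Tojo, K., Oono, K., Ikeda, M., and Sugiyama, M. Universal approximation property of invertible neural networks. *JMLR*, 2023.

Kingma, D. P., Salimans, T., Jozefowicz, R., Chen, X., Sutskever, I., and Welling, M. Improved variational inference with inverse autoregressive flow. *NeurIPS*, 2016.

Koehler, F., Mehta, V., and Risteski, A. Representational aspects of depth and conditioning in normalizing flows. *ICML*, 2021.

Mikulincer, D. and Reichman, D. Size and depth of monotone neural networks: interpolation and approximation. *NeurIPS*, 2022. Extended version: arXiv:2207.05275.

Nolte, N., Kitouni, O., and Williams, M. Expressive monotonic neural networks. *ICLR*, 2023.

Papamakarios, G., Pavlakou, T., and Murray, I. Masked autoregressive flow for density estimation. *NeurIPS*, 2017.

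Sill, J. Monotonic networks. *NeurIPS*, 1997.

Telgarsky, M. Benefits of depth in neural networks. *COLT*, 2016.

Teshima, T., Ishikawa, I., Tojo, K., Oono, K., Ikeda, M., and Sugiyama, M. Coupling-based invertible neural networks are universal diffeomorphism approximators. *NeurIPS*, 2020.

Wehenkel, A. and Louppe, G. Unconstrained monotonic neural networks. *NeurIPS*, 2019.

Witten, I., Neal, R., and Cleary, J. Arithmetic coding for data compression. *Communications of the ACM*, 1987.

## A. Lemmas: Computing with Taps

A **chain** is a composition of taps and increasing affine maps, all with rational parameters. Its size is the bit length of its description. Chains are continuous and nondecreasing.

For $a\in[0,2]$, the tap $y+(a-1)\,\mathrm{dist}(y,\mathbb Z)$ sends $k+\xi$ to $k+a\xi$ whenever $k\in\mathbb Z$ and $\xi\in[0,1/2]$. We call this a **zoom** by $a$. Repeated doubling gives a zoom by any larger power of two, valid when the final offset is at most one.

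**Lemma 1.** (Chains run circuits) *Let a circuit of size $S$ compute a number $\Delta(k)\in[0,1]$ and a bit $C(k)$ from $k\in\{0,\dots,2^n-1\}$. Let $\gamma\in[0,1]$ have at most $S$ binary digits. There are chains of size $\mathrm{poly}(S)$ that, for all such $k$ and all $\xi\in[0,1/2]$, send $k+\xi$ to*

*(a) $k+\xi+\Delta(k)$, provided that $\xi+\Delta(k)\le1$;*

*(b) $k+(1-\gamma)\xi$ if $C(k)=0$, and $k+\xi$ if $C(k)=1$.*

*Proof.* (Lemma 1)

Number the gates in topological order. Put $\kappa_j=16^{-j}$ and $\kappa=\kappa_{S+1}$. We use states

$$
y=k+\sum_{j=1}^Sd_j\kappa_j+\zeta,\qquad d_j\in\{0,1,2\},\quad0\le\zeta\le2\kappa.
$$

In any such state $y-k\le2/15$, and the terms following $d_j\kappa_j$ sum to at most $2\kappa_j/15$.

Let $\omega_i=(2^i-1)/2$. The distance from $k-\omega_i$ to $2^{i+1}\mathbb Z$ is at most $(2^i-1)/2$ if bit $i$ of $k$ is zero, and at least $(2^i+1)/2$ otherwise. Hence that bit equals

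$$
\mathrm{clip}_{[0,1]}\big(2\,\mathrm{dist}(y-\omega_i,2^{i+1}\mathbb Z)-2^i+\tfrac12\big).
$$

If $d_j$ is the sum of the two inputs of gate $j$, then the value of this gate equals

$$
1-\mathrm{clip}_{[0,1]}\big(2\,\mathrm{dist}(y/\kappa_j,16\mathbb Z)-3\big).
$$

These expressions have Lipschitz constants $2$ and $2/\kappa_j$. Adding $\mu$ times one of them to $y$ is therefore a tap, if $|\mu|\le\kappa_1$ in the first case and $|\mu|\le\kappa_{j+1}$ in the second.

Start with all $d_j=0$. For each gate $j$ in turn, add $\kappa_j$ times each of its inputs. Next add $\mu B(k)$, where $B$ is any output bit and $|\mu|\le\kappa$. Finally, go through the gates in reverse order and subtract the terms added for them. Each subtraction reads only input bits or earlier digits, which are still intact. We obtain a chain

$$
k+\zeta\mapsto k+\zeta+\mu B(k), \tag{5}
$$

valid whenever the offsets before and after lie in $[0,2\kappa]$.

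For (a), zoom by $\kappa$, add $\kappa\Delta(k)$ one binary digit at a time using (5), and zoom by $1/\kappa$.

For (b), zoom by $\kappa$ and add $\kappa C(k)$. Then apply the tap $y-\gamma\,\mathrm{clip}_{[0,\kappa/2]}(\mathrm{dist}(y,\mathbb Z))$. The offset is now $(1-\gamma)\kappa\xi$ if $C(k)=0$, and $\kappa\xi+\kappa-\gamma\kappa/2$ if $C(k)=1$. Subtract $(\kappa-\gamma\kappa/2)C(k)$ using (5), and zoom by $1/\kappa$. ∎

**Lemma 2.** (Chains interpolate) *For $F$ as in Proposition 3, there is a chain $G$ of size $\mathrm{poly}(S,\log(1/\delta))$ with $G(0)=F(0)$ and $\int_0^{2^n}|G'-\bar F'|\le\delta$.*

*Proof.* (Lemma 2)

By extending $F$ linearly to a domain twice as long, it suffices to prove the estimate on $[0,2^n-1]$. After an affine change of the output, to be undone at the end, we may assume that $F(0)=0$ and $F(2^n)\le1/16$. Then $\alpha(k)=2(F(k+1)-F(k))$ lies in $[2^{-O(S)},1/8]$. Take $r\ge2$ with $2^{-r}\le\min_k\alpha(k)$.

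**Making room.** On the circle $\mathbb R/\mathbb Z$, any two nonoverlapping arcs of equal length are mirror images about some point $\omega$. So a tap fixing the integers can have slope $3/2$ on one arc, slope $1/2$ on the other, and slope one elsewhere.

Put $\eta=1/(2(3/2)^r-1)$ and apply $r$ such taps. Each stretches the current image of $[1-\eta,1]$, and halves the next untouched portion of the image of $[0,1-\eta]$. The halved portions have total length $\eta\sum_{i=0}^{r-1}(3/2)^i=1-\eta$. The composition therefore sends $k+\xi$ to $k+\xi/2$ for all $\xi\in[0,1-\eta]$. We follow such an input through the remaining steps.

**Setting the slopes.** Starting from $P=1$, take $j=1,\dots,r$ in turn and make $r$ attempts to multiply $P$ by $1-2^{-j}$. Accept an attempt only if the result is at least $\alpha(k)$.

After stage $j$ we have $(1-2^{-j})P<\alpha(k)\le P$. For $j=1$ this follows from $\alpha(k)\ge2^{-r}$. For $j\ge2$ it follows from $(1-2^{-j})^3\le1-2^{1-j}$, which shows that a third multiplication could never be accepted. One final multiplication by $1-2^{-r}$ gives

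$$
(1-2^{-r})\alpha(k)\le\tilde\alpha(k)\le\alpha(k).
$$

The accept decisions have circuits of size $\mathrm{poly}(S,r)$. Applying Lemma 1(b) once per factor, we reach $k+\xi_0$, where $\xi_0=\tilde\alpha(k)\xi/2$.

**Joining the cells.** For $0\le j\le n$, put

$$
k_j=\lfloor k/2^j\rfloor,\qquad\xi_j=\xi_0+F(k)-F(2^jk_j).
$$

Then $0\le\xi_j\le F(2^j(k_j+1))-F(2^jk_j)\le1/16$. We show how to pass from $k_j+\xi_j$ to $k_{j+1}+\xi_{j+1}$. Let

$$
\theta=F\big(2^j(2k_{j+1}+1)\big)-F\big(2^{j+1}k_{j+1}\big),
$$

which a circuit can compute from either $k_j$ or $k_{j+1}$. If $k_j$ is even, then $\xi_{j+1}=\xi_j\le\theta$. If it is odd, then $\xi_{j+1}=\xi_j+\theta$.

Use Lemma 1(a) to add $1-\theta$ when $k_j$ is even, and zero otherwise. In both cases the result is $2k_{j+1}+1-\theta+\xi_{j+1}$. Subtract $15/16$, divide by two, and zoom by two. This gives

$$
k_{j+1}+\big(\tfrac1{16}-\theta+\xi_{j+1}\big),
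$$

whose offset lies in $[0,1/8]$. Add $\theta$ by Lemma 1(a), and subtract $1/16$.

After $n$ rounds we have $k_n=0$, and the chain satisfies

$$
G(k+\xi)=F(k)+\tilde\alpha(k)\xi/2\qquad(0\le\xi\le1-\eta).
$$

**The error.** Since $G=F$ at the integers, $G'$ and $\bar F'$ have the same integral on each cell of $[0,2^n-1]$. Also $G'\ge0$ everywhere. Therefore

$$
\int_k^{k+1}|G'-\bar F'|=2\int_k^{k+1}(\bar F'-G')_+\le2(2^{-r}+\eta)\big(F(k+1)-F(k)\big).
$$

Sum over $k$ and choose $r=O(S+\log(1/\delta))$. ∎

## B. From Taps to Sigmoidal Layers

**Lemma 3.** (DDSF of width three implements chains) *Let $G$ be a chain of size $S$, let $R\ge1$, and put $P=S+\log(R/\delta)$. Allow zero entries in the matrices of (2). There is a DDSF $\tau$ of width three and depth $\mathrm{poly}(P)$, with weights and biases in $[-2,2]$, such that on $[0,R]$*

$$
\sup|\tau-G|\le\delta,\qquad\int|\tau'-G'|\le\delta,\qquad\tau'\ge2^{-\mathrm{poly}(P)}.
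$$

*Proof.* (Lemma 3)

**An exact program.** We use three registers, all initialized to the input. An instruction overwrites one register with an affine combination of registers having nonnegative coefficients, or with the minimum or maximum of two registers.

To apply a tap to $y$, form $(u,v)=(2y-\omega,\omega)$. This is $(y+e,y-e)$ with $e=y-\omega$. Using the third register as scratch space, we can perform three operations on $e$ while keeping $y$ fixed:

- $e\mapsto\lambda e+c$ for $|\lambda|\le1$, by convex combinations of $u$ and $v$ with biases $\pm c$;
- $e\mapsto|e|$, by forming $(\max(u,v),\min(u,v))$;
- $e\mapsto\max(e,0)$, by storing $y=(u+v)/2$ and forming $(\max(u,y),\min(v,y))$.

If $|e|\le2^j\ell$ with $j\ge1$, then $|e|-2^{j-1}\ell$ has absolute value at most $2^{j-1}\ell$ and the same distance to $\ell\mathbb Z$. Once $|e|\le\ell$, this distance is $\ell/2-\big||e|-\ell/2\big|$. Clipping is a composition of the first and third operations. We can thus leave the value (4) in $u$.

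All intermediate values of the chain are at most $2^{\mathrm{poly}(P)}$ in magnitude. So $G$ is computed on $[0,R]$ by a program with $L$ instructions and bit length $\mathrm{poly}(P)$. There is an integer $K=2^{\mathrm{poly}(P)}$, at least $L$ and $R$, with the following properties.

- Registers and their derivatives are bounded by $K$, and any run of instructions amplifies errors by at most $K$. These bounds use only the sizes of coefficients and biases. They can be chosen to persist if coefficients are raised by at most one, and if a gate is replaced by a function that lies between its arguments and has nonnegative partial derivatives summing to at most one.
- Nonzero coefficients are at least $1/K$.
- At most $K$ points, including $0$ and $R$, cut the interval into open pieces on which all intermediate values are affine. On each piece, the two arguments of any gate either coincide or never meet. Indeed, each gate at most doubles the number of pieces.
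- The coefficients of all these affine functions have a common denominator at most $K$.

Consequently, at distance at least $\eta\in(0,1)$ from the cuts, arguments that do not coincide differ by at least $\eta/K$.

**Softening.** Let $\Lambda\ge\max(K,2)$ be an integer. Replace every zero coefficient of an affine instruction by $1/\Lambda$. Replace each maximum by

$$
\mu(u,v)=K+1+\frac1\Lambda\,\sigma^{-1}\Big(\tfrac12\sigma\big(\Lambda(u-K-1)\big)+\tfrac12\sigma\big(\Lambda(v-K-1)\big)\Big),
$$

and each minimum by $-\mu(-u,-v)$. Since $\sigma(-z)=1-\sigma(z)$, the latter has the same form with $K+1$ negated.

For $v\le u\le K$, both preactivations are at most $-\Lambda$. Equation (3), together with $e^z/2\le\sigma(z)\le e^z$ for $z\le0$, gives

$$
0\le u-\mu\le\frac2\Lambda,\qquad1-e^{-\Lambda}\le\partial_u\mu+\partial_v\mu\le1,\qquad0\le\partial_v\mu\le4e^{-\Lambda(u-v)}. \tag{6}
$$

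Each modified instruction introduces a value error of at most $3K/\Lambda$, so all value errors are at most $3K^3/\Lambda$.

Suppose $\Lambda\ge12K^4/\eta$, and consider an input at distance at least $\eta$ from the cuts. Arguments that were distinct keep their order and still differ by at least $\eta/(2K)$. Arguments that coincided have equal derivatives in the exact program. In either case, (6) bounds the derivative error introduced by a gate by

$$
K\big(e^{-\Lambda}+4e^{-\Lambda\eta/(2K)}\big)\le\frac{9K^2}{\Lambda\eta}.
$$

The same bound covers affine instructions. Thus $|\tau'-G'|\le9K^4/(\Lambda\eta)$ at these inputs. The remaining inputs have measure at most $2K\eta$, and there $|\tau'-G'|\le K$. Taking $\eta=\delta/(4K^2)$ and $\Lambda=\mathrm{poly}(K/\delta)$ proves the first two estimates.

Each modified instruction reduces the smallest register derivative by a factor of at most $\Lambda$. Hence $\tau'\ge\Lambda^{-L}$.

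**Layers.** With $w$ equal to the identity, layer (2) is affine. An affine instruction with parameters of magnitude at most $2^j$ takes $j+1$ such layers with parameters in $[-2,2]$: compute $2^{-j}$ times the result, then double $j$ times.

For a soft gate, first scale and shift its two arguments. Apply one layer with $A=I$ and $b=0$, in which the destination row of $w$ has two entries $1/2$ and the other rows are those of the identity. Then undo the scaling and shift on all affected registers. The total depth is $\mathrm{poly}(P)$. ∎

## C. Proof of Efficient Universal Approximation

*Proof.* (Proposition 3)

Apply Lemmas 2 and 3 with accuracy $\delta_0$. This gives $\sup|\tau-\bar F|\le2\delta_0$ and $\int|\tau'-\bar F'|\le2\delta_0$.

We have $2^{-S}\le\bar F'\le2^{S+1}$. Where $\tau'\ge2^{-S-1}$, it follows that $|\log\tau'-\log\bar F'|\le2^{S+1}|\tau'-\bar F'|$. The rest of the interval has measure at most $2^{S+2}\delta_0$. There, the lower bound in Lemma 3 makes the integrand at most $\mathrm{poly}(S,\log(1/\delta_0))$. A choice with $\log(1/\delta_0)=O(S+\log(1/\delta))$ makes both required errors at most $\delta/2$.

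Finally, $\tau'>0$ on this compact interval, and $(\tau,\tau')$ depends continuously on the parameters. We can therefore make all zero entries positive, renormalizing the rows of $w$, at a further cost below $\delta/2$. ∎

*Proof.* (Theorem 1)

Let $Q=2^n\ge2^{s+2}$ and $H=2^{s+3}$.

**The conditioner.** The map $y-\mathrm{dist}(y,\mathbb Z)$ sends $k+\xi$ to $k+\max(0,2\xi-1)$ for $\xi\in[0,1]$. Iterate it $n$ times and cap the result at $Q-1$. This defines a function $\rho$ on $[0,Q]$, which by folding is computed with $O(n^2)$ ReLUs. On $[0,Q)$ it equals $\lfloor y\rfloor$ unless the fractional part of $y$ exceeds $1-1/Q$. Set

$$
c_t=\sum_{i<t}Q^{i-1}\rho(Qx_i)\in[0,Q^{t-1}-1].
$$

Outside an exceptional set of measure at most $m/Q$, this is the integer encoding the rounded context $\bar x(c_t)=(\lfloor Qx_i\rfloor/Q)_{i<t}$.

**The transformer.** Let $\tilde T_t$ be the circuit approximation to $T_t$ with accuracy $Q^{-2}$. For integers $0\le c<Q^{t-1}$, define

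$$
F(2Qc+i)=Hc+\begin{cases}\tilde T_t(\bar x(c),i/Q),&0\le i\le Q,\\ \tilde T_t(\bar x(c),1)+(i-Q)/Q,&Q<i<2Q,\end{cases}
$$

and put $F(2Q^t)=HQ^{t-1}$. Let $g(y)=\bar F(Qy)$.

On each grid cell of $[2c,2c+1]$, the slope of $g$ is within $2/Q$ of the average of $D_t(\bar x(c),\cdot)$ over the corresponding cell. Together with the choice of $H$, this gives

$$
2^{-s-1}\le g'\le2HQ,\qquad|g(y)-Hy/2|\le2H. \tag{7}
$$

In particular, $F$ is strictly increasing. It has a circuit of size $\mathrm{poly}(m,n,S(2n))$. Apply Proposition 3 with $\delta=1/Q$, and precede the result by $n$ doubling layers. This defines $\tau_t$.

**The error.** Put $f_t^\circ=g(x_t+2c_t)-Hc_t$. For every context, $f_t$ is within $1/Q$ of $f_t^\circ$, and their log-derivatives are within $1/Q$ in $L^1(dx_t)$. It remains to compare $f_t^\circ$ with $T_t$.

Rounding one coordinate changes $T_t$ or $D_t$ by at most $2^s/Q$ in $L^1$, because on each cell the change is at most the variation over that cell. The same bound applies when $D_t(\bar x,\cdot)$ is replaced by its cell averages, and when $T_t(\bar x,\cdot)$ is replaced by its interpolant. Off the exceptional set, the $L^1$ errors in the value and in the derivative are therefore $O(m2^s/Q)$. Both derivatives are at least $2^{-s-1}$.

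On the exceptional set, (7) gives $|f_t^\circ|\le3H$ and $|\log g'|=O(n)$. Combining the two cases,

$$
\|f_t-T_t\|_1=O\Big(\frac{m2^s}Q\Big),\qquad\Big\|\log\frac{\partial f_t}{\partial x_t}-\log D_t\Big\|_1=O\Big(\frac{m(4^s+n)}Q\Big).
$$

Both maps send the cube into $[-4H,4H]^m$, where $\|\nabla\log\pi\|_\infty=O(4^s)$. Since $p\le2^s$, Equation (1) yields

$$
|\mathcal L(f)-\mathcal L(T)|=O\big(m^2\,2^{4s}\,n\,2^{-n}\big).
$$

This is at most $\epsilon$ for some $n=O(s+\log(m/\epsilon))$. ∎

*Proof.* (Corollary 1)

Let $F_t$ be the conditional CDFs. Put $\gamma=\epsilon/(8m)$, rounded down to a power of two, and let $T_t=\Phi^{-1}(\gamma+(1-2\gamma)F_t)$. Substitution in (1) gives $\mathcal L(T)=-m\log(1-2\gamma)\le\epsilon/2$.

On $[\gamma,1-\gamma]$, the function $\Phi^{-1}$ and its first two derivatives are bounded by $\mathrm{poly}(1/\gamma)$, and its first derivative is at least one. It can be evaluated to $b$ bits in time $\mathrm{poly}(b,\log(1/\gamma))$ by bisection. Also $p\le2^{ms}$, since $p$ is the product of its conditional densities. Apply Theorem 1 with regularity parameter $O(ms+\log(m/\epsilon))$ and accuracy $\epsilon/2$. As $f$ is a bijection, $\mathcal L(f)=\mathrm{KL}(p\|q)$. ∎

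## D. Oscillation of Alternative Architectures

Write $\mathrm{Var}$ for the variation of a function on an interval. A function $u$ with values in $[0,W]$ has **budget** $B$ if, for every $\theta\in(0,1/2)$, it has a surrogate $\tilde u\ge\theta$ with

$$
|\tilde u-u|\le2\theta,\qquad\mathrm{Var}\log\tilde u\le B\log(W/\theta).
$$

We use four elementary facts.

1. A function that is monotone on each of $r$ intervals has budget $O(r)$, with surrogate $u+\theta$.
2. Precomposition with a monotone function preserves a budget.
3. Let $\Psi$ be a nonzero polynomial in positive functions $u_j$, with nonnegative coefficients and degree at most one in each. Then $\mathrm{Var}\log\Psi\le\sum_j\mathrm{Var}\log u_j$, because $\partial\log\Psi/\partial\log u_j\in[0,1]$.
4. If $|\tau'-\Psi|\le\delta/3$ and $\mathrm{Var}\log\Psi\le V$, then $\tau$ is $(1+V/\log1.1,\,\delta)$-flat. To see this, cut whenever the accumulated variation passes a multiple of $\log1.1$.

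**Lemma 4.** (Budgets of sigmoidal layers)

*(a) The derivative of a DSF with $r$ units and $a_j\le W$ has budget $O(r^3)$.*

*(b) Suppose a layer of width two has smooth nondecreasing preactivations with $z_1(x)\le0\le z_2(x)$. Then each $J_{ij}$ has budget $O(1)$, with locally Lipschitz surrogates.*

*Proof.* (Lemma 4)

Fix a row of $w$ and drop its index. Equation (3) can be written as

$$
J_j=\frac1{\sum_lE_{lj}}+\frac1{\sum_l\bar E_{lj}},\qquad E_{lj}=\frac{w_l\sigma_l}{w_j\sigma_j(1-\sigma_j)},\quad\bar E_{lj}=\frac{w_l(1-\sigma_l)}{w_j\sigma_j(1-\sigma_j)}.
$$

Clip every $\log E_{lj}$ and $\log\bar E_{lj}$ to $[-\Lambda,\Lambda]$, where $\Lambda=\log(2r^2W/\theta)$. Both sums are at least one before and after clipping, because of the term $l=j$. If a sum has a term above $e^\Lambda$, its reciprocal is at most $e^{-\Lambda}$ before and after. Otherwise the sum changes by at most $re^{-\Lambda}$. Thus $J_j$ changes by at most $\theta/(rW)$.

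It suffices to show that each clipped logarithm has variation $O(\Lambda)$. Fact 3, followed by the addition of $\theta$, then gives the required surrogates for $\sum_ja_jJ_j$ in (a) and for $J_j$ in (b).

In (a), multiply the derivative of either logarithm by $(1+e^{z_l})(1+e^{z_j})$. The result is a linear combination of $1$, $e^{z_l}$, $e^{z_j}$ and $e^{z_l+z_j}$. By Rolle's theorem it vanishes identically or has at most three zeros. Each logarithm therefore has at most four monotone pieces.

In (b), the functions $\log(1-\sigma_1)$ and $\log\sigma_2$ have variation at most $\log2$. Moreover,

$$
\log\sigma_1=z_1+\log(1-\sigma_1),\qquad\log(1-\sigma_2)=-z_2+\log\sigma_2.
$$

Up to a function of variation $O(1)$, each logarithm is thus one of $0$, $-z_1$, $z_2$ and $\pm(z_1+z_2)$. All of these are monotone. After clipping, the variation in one direction is $O(1)$ and the net change is at most $2\Lambda$ in magnitude. So the whole variation is $O(\Lambda)$. ∎

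*Proof.* (Proposition 1)

Since $\Phi\circ\tau$ is a positive network of size $N+2$, it suffices to treat $\tau$. By the chain rule, $\tau'$ is a sum over at most $2^N$ paths. Each term is a product of weights and of slopes of distinct units. We may assume that some path has positive weights, since otherwise $\tau'=0$.

Every preactivation is nondecreasing in $x$. By Facts 1 and 2 and Lemma 4(a), the budgets of the slopes sum to $O(N^3)$. Replace the slopes by their surrogates. The resulting function $\Psi$ satisfies

$$
|\Psi-\tau'|\le\theta W^{O(N)},\qquad\mathrm{Var}\log\Psi=O\big(N^3\log(W/\theta)\big),
$$

where the second bound is Fact 3. Choose $\theta=\delta W^{-O(N)}$ and apply Fact 4. ∎

*Proof.* (Proposition 2)

Duplicate the input, and any unit that is alone in its layer, so that every state has two coordinates. We may assume that each $w$ is invertible, since a sufficiently small perturbation changes the derivatives on $I$ by an arbitrarily small amount. After relabeling outputs, $\det w>0$.

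The $2N$ preactivations are nondecreasing. We can therefore split $I$ into at most $2N+1$ intervals on which none changes sign. Fix one of these intervals.

**Factoring the Jacobian.** Call a $2\times2$ matrix function of $x$ *tame* if its entries have budget $O(1)$, with locally Lipschitz surrogates. Call it *mixing* if, possibly after exchanging the coordinates, it acts on the current derivative vector $v$ by

$$
(v_1,v_2)\mapsto\big(\sigma(\zeta)v_1+(1-\sigma(\zeta))v_2,\ v_2\big),\qquad\text{where }\zeta'=\pm(v_1-v_2) \tag{8}
$$

with a fixed sign. We claim that each layer contributes at most five factors, each tame or mixing.

The constant matrix $A$ is tame. If $z_1$ and $z_2$ have opposite signs, then $J$ is tame by Lemma 4(b).

Suppose $z_1,z_2\le0$, and put $\ell_j=\log\sigma_j$. Pass through the coordinates

$$
(z_1,z_2)\to(\ell_1,\ell_2)\to(\log g_1,\ell_2)\to(\log g_1,\log g_2)\to\big(\sigma^{-1}(g_1),\sigma^{-1}(g_2)\big).
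$$

The first and last steps have diagonal Jacobians, with entries $1-\sigma_j$ and $1/(1-g_i)$. These are monotone in $x$ and lie in $[1/2,2]$, so both steps are tame. For the middle steps we use

$$
g_1=w_{11}\sigma_1+w_{12}\sigma_2,\qquad g_2=\frac{w_{21}}{w_{11}}g_1+\frac{\det w}{w_{11}}\sigma_2.
$$

Each replaces a coordinate $y_1$ by $\log(ae^{y_1}+be^{y_2})$ with $a,b>0$. Such a step is mixing, with $\zeta=y_1-y_2+\log(a/b)$.

If $z_1,z_2\ge0$, use $-\log(1-\sigma_j)$ and $-\log(1-g_i)$ instead. This gives the same factorization with the minus sign in (8), and proves the claim.

So $\tau'$ is the second coordinate of a product of $O(N)$ factors applied to $(1,1)$. For $\Phi\circ\tau$, append the tame factor equal to $\varphi(\tau)$ times the identity.

**Surrogates.** Replace every entry of every tame factor, including the zeros, by its surrogate. Leave the mixing factors unchanged. At each stage the new vector $\tilde v$ is within $\theta W^{O(N)}$ of $v$. Choose $\theta$ to make this error at most $\delta_1=\delta/(3R)$. Then

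$$
\Lambda:=\log\frac{W+1}\theta=O\big(N\log W+\log(R/\delta)\big).
$$

Let $\chi=\log(\tilde v_1/\tilde v_2)$. A tame factor now has entries in $[\theta,W+1]$, so $|\chi|\le\Lambda$ after it. A mixing factor cannot increase $|\chi|$. Hence $|\chi|\le\Lambda$ at every stage.

**Tame factors.** Let $B$ be the surrogate matrix, and mark updated quantities with a plus sign. Then

$$
\log\tilde v_i^+=\log\tilde v_2+\log(B_{i1}e^\chi+B_{i2}).
$$

The derivative of the last term with respect to $\chi$ lies in $[0,1]$. So $\chi^+$, a difference of two such terms, is 1-Lipschitz in $\chi$. It is also 1-Lipschitz in each $\log B_{ij}$. Therefore

$$
\mathrm{Var}\,\chi^+\le\mathrm{Var}\,\chi+O(\Lambda),\qquad\mathrm{Var}\log\tilde v_2^+\le\mathrm{Var}\log\tilde v_2+\mathrm{Var}\,\chi+O(\Lambda).
$$

**Mixing factors.** In the orientation of (8), we have $\chi^+=\log(1+e^{\zeta+\chi})-\log(1+e^\zeta)$. Almost everywhere,

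$$
(\chi^+)'=\sigma(\zeta+\chi)\,\chi'+\big[\sigma(\zeta+\chi)-\sigma(\zeta)\big]\zeta'.
$$

The bracket has magnitude at most one. Its sign is that of $\chi$, which is that of $\tilde v_1-\tilde v_2$. With the plus sign in (8), the second term is therefore at least $-2\delta_1$. So the downward variation of $\chi^+$ exceeds that of $\chi$ by at most $2\delta_1R$.

Variation equals twice the downward variation plus the net change, and both net changes are at most $2\Lambda$ in magnitude. Hence

$$
\mathrm{Var}\,\chi^+\le\mathrm{Var}\,\chi+4\delta_1R+4\Lambda.
$$

With the minus sign, use upward variation instead. One coordinate is unchanged by a mixing factor, so $\mathrm{Var}\log\tilde v_2$ grows by at most $\mathrm{Var}\,\chi+\mathrm{Var}\,\chi^+$.

**Summing up.** At every stage $\mathrm{Var}\,\chi=O(N\Lambda)$. At the output, therefore, $\mathrm{Var}\log\tilde v_2=O(N^2\Lambda)$. Apply Fact 4 on each of the $O(N)$ intervals. The total number of pieces is $O(N^3\Lambda)$. ∎

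## E. Proof of the Separation

*Proof.* (Theorem 2, part 1)

Let $F_M$ be the CDF of $p_M$. Choose an integer $\rho=O(\log(1/\epsilon))$ with $\Pr(|Z|>\rho)\le\epsilon^2/10$. Make the following choices.

| Direction | Interval $I$ | Input $p$ | Target $\pi$ | Map $T$ |
|---|---|---|---|---|
| MAF | $[1-\rho,M+\rho]$ | $p_M$ conditioned on $I$ | $\varphi$ | $\Phi^{-1}\circ F_M$ |
| IAF | $[-\rho,\rho]$ | $\varphi$ conditioned on $I$ | $p_M$ | $F_M^{-1}\circ\Phi$ |

Conditioning removes mass at most $\epsilon^2/10$, so $\mathcal L(T)\le\epsilon^2/5$.

The input density on $I$ and the target density on $T(I)$ are at least $2^{-O(\rho^2+\log M)}$. Both are bounded and have bounded derivatives, and $|(\log p_M)'(y)|\le400(|y|+M)$. After rescaling $I$ to $[0,1]$, the hypotheses of Theorem 1 thus hold with $s=O(\rho^2+\log M)$.

At any point, all but $O(b)$ of the component CDFs are within $2^{-b}$ of zero or one. So $F_M$ can be evaluated to $b$ bits in time $\mathrm{poly}(b,s)$, and bisection gives $S(b)=\mathrm{poly}(b,s)$.

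Apply Theorem 1 with $m=1$ and accuracy $\epsilon^2/5$. Here $c_1=0$, and the rescaling is one more layer. Pinsker's inequality gives $\mathrm{TV}(\tau_\#p,\pi)\le\epsilon/\sqrt5$. Removing the conditioning adds at most $\epsilon^2/10$. Total variation distance is invariant under the bijection $\tau$, so the claim follows in both directions. ∎

*Proof.* (Theorem 2, part 2)

Let $C_j=(j-\frac12,j+\frac12)$ and $B_j=[j-\frac18,j+\frac18]$ for $1\le j\le M$. Any union $E$ of at least $0.99M$ of the sets $B_j$ satisfies

$$
p_M(E)\ge0.99\Pr(|Z|\le2.5)>0.97.
$$

Suppose $N^4\log(WM)\le cM$ for a sufficiently small absolute constant $c$. We find such a union with $q(E)<0.34$, which contradicts $\mathrm{TV}(p_M,q)\le1/2$.

**MAF direction.** Apply Proposition 1 or 2 to $\Phi\circ\tau$ on $[\frac12,M+\frac12]$, with $\delta=1/(100M)$. At least $0.99M$ cells $C_j$ contain no cut. For each of them,

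$$
q(B_j)\le\tfrac14\big(1.1\,q(C_j)+\delta\big).
$$

Summing gives $q(E)\le0.28$.

**IAF direction.** Apply the relevant proposition to $\tau$ on $[-3,3]$, with $\delta=1/100$. Add $O(1)$ cuts, including the endpoints, so that $\varphi$ varies by a factor of at most $1.1$ on each piece. At least $0.99M$ cells contain no image of a cut. Those among them that lie outside $\tau([-3,3])$ have total $q$-mass at most $0.003$.

Every other such cell lies in the image of a single piece. The cell has length one and the piece has length at most six, so $\sup\tau'\ge1/6$ on the piece. Flatness then gives $\sup\tau'\le1.18\inf\tau'$. Consequently,

$$
q(B_j)\le\tfrac14\cdot1.18\cdot1.1\cdot q(C_j)\le0.33\,q(C_j).
$$

Summing gives $q(E)<0.34$. ∎
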